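# Minimax Rates for Conditional U-Statistics with Product Errors on Functional Random Fields under Stochastic Sampling Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bouzebda and Soukarieh studied conditional U-statistics of order $m$ for a functional random field observed at $n$ random sites of $[0,A_n]^d$, in a model whose error is a product of $m$ site errors. We determine how far their rate can be improved. We assume $m,d\ge2$, i.i.d. site errors, and a Hölder regression function of order $\alpha\le1$. The region grows polynomially, and the field is rapidly mixing, has small-ball probabilities of order $h^q$, and satisfies two-point and hitting bounds. Put $D=d+q$. When the infill is moderate and the scale factorizes over the sites, the pointwise minimax rate is $n^{-\alpha/D}$, as if there were no noise. The published bound is no better than $n^{-\alpha/(2\alpha+mD)}$, and for errors with more than two moments the best linear smoother attains $n^{-m\alpha/(2\alpha+mD)}$. We also obtain matching bounds for Hölder scales that do not factorize, including under heavy infill, given a condition on the mass of the errors near zero. If the scale is rougher than the regression function and the field is smooth enough, a suitably dense design beats an independent design by a power of $n$. The minimax rates hold in the uniform norm up to logarithmic factors.

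**Keywords:** conditional U-statistics; minimax lower bounds; functional data; random fields; mixed increasing domain; linear smoothers

**MSC:** 62G08; 62G20; 62C20; 62M40; 62R10

## 1. Introduction

Kernel smoothing is the standard tool of non-parametric regression, and in most models it attains the best possible rate. Stute [1] extended it to the U-statistics of Hoeffding [2], in order to estimate the conditional mean of $\varphi(Y_1,\dots,Y_m)$ given $m$ covariates. For spatial data, Ref. [3] developed kernel regression for locally stationary random fields observed at random sites. Bouzebda and Soukarieh [4] combined these two lines of work for functional covariates, and Ref. [5] treats a single-index version.

The model of [4] has a distinctive feature: the error attached to an $m$-tuple of sites is the *product* of $m$ site errors. Theorem 1 of [4] bounds the uniform error of Stute's estimator, with bandwidth $h$, by

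$$\sqrt{\frac{\log n}{nh^{md}\phi^m(h)}}+h^{2\wedge\alpha}+\frac1{A_n^{dp}\phi(h)}.\tag{1}$$

Here $\phi$ is the small-ball probability of one covariate, and $p\le1$ comes from local stationarity. If $\phi(h)=h^q$, $\alpha\le1$ and $D=d+q$, then (1) is at best of order $(\log n/n)^{\alpha/(2\alpha+mD)}$. No lower bound is given there.

The closest minimax results concern $m=2$ and independent covariates of dimension $D$. With errors $U_i+U_j+V_{ij}$, the rate is $n^{-\alpha/(2\alpha+D)}$ [6]. With independent errors $V_{ij}$, it is $n^{-\alpha/(\alpha+D)}$ [7]. Kernel smoothers are optimal in both cases. Product errors are uncorrelated, so one might expect the second rate for them. One might also expect the scale function to be irrelevant to the rate, as it is in ordinary mean regression [8].

The objective of this paper is to find the minimax rate for product errors, at every order $m\ge2$. Both expectations fail. A scale that factorizes can be removed completely, which leaves the rate for noiseless data at random points (see [9]). For a scale with Hölder exponent $\beta$, the effective noise level is $\delta_n^\beta$, where $\delta_n$ is the distance between neighboring design points. Infill sampling can reduce $\delta_n$, so spatial dependence can improve the rate. To our knowledge, these rates are new even for independent covariates.

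Several ingredients have a history. Tetrads are a classical way to eliminate multiplicative effects; see [10] for dyadic data. Close pairs of design points and random-bump priors are used for variance estimation in [11], and such priors go back to [12]. Our device for hiding the responses adapts additive secret sharing from cryptography. The main new step is a comparison inequality for arrays with product sign patterns. It lets us combine many tetrads without estimating the site errors.

Section 2 gives the framework and assumptions. Section 3 constructs the estimator and states its rates, and Section 4 states the lower bounds. Section 5 contains applications and Section 6 concluding remarks. The proofs are in Section 7, and the standard tools they use are listed in Appendix A.

## 2. The Functional Framework

### 2.1. Notation

Fix $m,d\ge2$ and a separable semi-metric space $(\mathcal H,d_{\mathcal H})$. On $\mathcal E=[0,1]^d\times\mathcal H$, put
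$$\rho((u,x),(u',x'))=\max\{|u-u'|,d_{\mathcal H}(x,x')\}.$$
On $\mathcal E^m$, $\rho$ is the maximum over coordinates. Closed balls are written $B(\cdot,h)$. The set of $m$-tuples of distinct indices in $\{1,\dots,n\}$ is $I_n^m$.

Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters, the constants in the assumptions, and the error law.

### 2.2. Sampling Design

Let $S_1,\dots,S_n$ be i.i.d. on $[0,1]^d$, with a density bounded away from zero and infinity. The sites are $s_i=A_nS_i$. The $\mathcal H$-valued field $X_s=X_{s,A_n}$ is independent of them. This means that, given the sites, $(X_{s_i})_{i\le n}$ has the corresponding finite-dimensional law, which is assumed measurable in the sites. The *design* consists of the points $T_i=(S_i,X_{s_i})\in\mathcal E$.

### 2.3. Generality on the Model

Writing $T_{\mathbf i}=(T_{i_1},\dots,T_{i_m})$, we consider
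$$Z_{\mathbf i}:=\varphi(Y_{i_1},\dots,Y_{i_m})=r(T_{\mathbf i})+\sigma(T_{\mathbf i})\prod_{j=1}^m\epsilon_{i_j},\qquad \mathbf i\in I_n^m.\tag{2}$$
The $\epsilon_i$ are i.i.d. and independent of the design, with mean zero and variance one. Unless stated otherwise, an estimator is a function of the design and of $(Z_{\mathbf i})$.

Fix $L>1$, $\alpha\in(0,1]$ and $\beta\in(0,1]\cup\{\infty\}$. Let $\Theta$ be the class of pairs $(r,\sigma)$ of symmetric measurable functions on $\mathcal E^m$ such that
$$|r|\le L,\qquad |r(\mathbf t)-r(\mathbf t')|\le L\rho(\mathbf t,\mathbf t')^\alpha,\qquad L^{-1}\le\sigma\le L,$$
and:

- if $\beta\le1$, then $|\sigma(\mathbf t)-\sigma(\mathbf t')|\le L\rho(\mathbf t,\mathbf t')^\beta$;
- if $\beta=\infty$, then $\sigma(\mathbf t)=\prod_j\sigma_0(t_j)$, where $\sigma_0>0$ is only required to be measurable.

We set $z^\infty=0$ for $0<z<1$.

A product of site errors, as in Equation (4) of [4], is the case $\beta=\infty$. Conditions (M4)–(M6) of [4] let the scale depend on the whole tuple of covariates, which leads to the Hölder classes.

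Scales that do not factorize arise from functional responses. For example, let $Y_i=\mu(T_i)+\epsilon_i\varsigma(T_i)$, where $\mu$ and $\varsigma$ take values in orthogonal subspaces of a Hilbert space, and let $\varphi$ be the inner product. Then (2) holds with $r(t,t')=\langle\mu(t),\mu(t')\rangle$ and $\sigma(t,t')=\langle\varsigma(t),\varsigma(t')\rangle$.

### 2.4. Conditions and Comments

Fix a nonempty set $\mathcal S\subset\mathcal H$, and let $\mathcal S^+=\{x:d_{\mathcal H}(x,\mathcal S)\le1\}$. Put $\mathcal T=[0,1]^d\times\mathcal S$ and $\mathcal T^+=[0,1]^d\times\mathcal S^+$.

**Assumption 1** (Field). There are $q>0$ and $H$, with either $H=0$ or $d/q<H\le1$, such that the following hold for all $n$, all sites $s\ne v$, all $x\in\mathcal S^+$ and all $0<h\le1$.

- **(F1)** $ch^q\le\mathbb P(X_s\in B(x,h))\le Ch^q$.
- **(F2)** $\mathbb P(X_s,X_v\in B(x,h))\le Ch^{2q}(|s-v|\wedge1)^{-Hq}$.
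- **(F3)** If $H>0$, then $\mathbb P(X_s\in B(x,h)\text{ for some }s\in\mathcal A)\le Ch^q$ for every finite set $\mathcal A$ of diameter at most $h^{1/H}$.
- **(F4)** Suppose the events $U,V$ are determined by the field on two sets of at most $N$ sites, at distance at least $R\ge1$. Then $|\mathbb P(U\cap V)-\mathbb P(U)\mathbb P(V)|\le C_pN^CR^{-p}$ for every $p>0$.

We write $D=d+q$. We put $\kappa=d/H$ if $H>0$, and $\kappa=D$ if $H=0$. Thus $2\le\kappa\le D$, and $D-\kappa>d$ when $H>0$.

**Assumption 2** (Region). For some $\eta_0>0$, we have $A_n\ge n^{\eta_0}$ if $H>0$, and $A_n\ge n^{1/D+\eta_0}$ if $H=0$.

**Assumption 3** (Errors near zero). Either $\mathbb P(|\epsilon_1|\le x)\asymp x^\gamma$ on $(0,1]$ for some $\gamma\in(0,2)$, or $\mathbb E\epsilon_1^{-2}<\infty$, in which case we put $\gamma=2$.

**Comments.** Exponentially small ball probabilities are already excluded in [4] by its conditions (KB3), (S2) and (R3), which motivates (F1).

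For $H=0$, (F2) is the one-coordinate form of condition (M3) of [4]. This case covers independent covariates. The case $H>0$ adds fields with continuous paths; see Section 5.3.

Condition (F4) follows from the mixing bound $\beta_1(a)g_1(b)$ of [4] when $\beta_1$ decays faster than every power and $g_1$ is polynomial. Assumption 2 follows from (S2) of [4] when $\eta_1<q/D$. Our conditions concern $X_{s,A_n}$ itself, so no stationary approximation is needed.

Gaussian errors have $\gamma=1$, and Rademacher errors have $\gamma=2$.

## 3. Convergence Rates

Call the design *sparse* if $A_n^d\ge n^{1-\kappa/D}$, and *dense* otherwise. It is always sparse when $H=0$. Define
$$(a_n,\delta_n)=\begin{cases}(n^{-1/D},\ n^{-1/D})&\text{in the sparse case},\\ (A_n^{-d/(D-\kappa)},\ (A_n^d/n)^{1/\kappa})&\text{in the dense case}.\end{cases}$$
Here $a_n$ is the typical distance from a fixed point to the design, and $\delta_n$ is the typical distance from a design point to its nearest neighbor.

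Let $b_n$ solve $b_n^\alpha=\delta_n^\beta(nb_n^D)^{-m/\gamma}$, with $b_n=0$ if $\beta=\infty$. Put $h_n=\max(a_n,b_n)$. The rate of interest is
$$\psi_n=h_n^\alpha=\max\Big\{a_n^\alpha,\ \big(\delta_n^{\beta\gamma}n^{-m}\big)^{\alpha/(\alpha\gamma+mD)}\Big\}.\tag{3}$$
Since $\delta_n\le n^{-1/D}\le a_n$, we have $\psi_n=a_n^\alpha$ whenever $\beta\ge\alpha$, whatever the value of $\gamma$.

### 3.1. A Sign-Based Estimator

To see the idea, let $m=2$, let $r$ equal a constant $\theta$, and let $\sigma$ factorize. Then
$$(Z_{13}-\theta)(Z_{24}-\theta)=(Z_{14}-\theta)(Z_{23}-\theta).$$
This equation is linear in $\theta$ and contains no noise. Our estimator uses a logarithmic form of it.

Fix $\mathbf t\in\mathcal T^m$, numbers $h,z\in(0,1)$, an integer $k$, and $\lambda\in[6,k]$. Put $\nu=2^mL^2z^\beta$.

A *configuration* is a family of disjoint index sets $J_1,\dots,J_m$, each divided into $k$ pairs, such that $T_i\in B(t_j,h)$ for $i\in J_j$ and $\rho(T_i,T_{i'})\le z$ within each pair. We select one, if possible, from the design alone. Let $J=J_1\times\dots\times J_m$. A *box* is a product of $m$ pairs, one from each $J_j$.

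**Definition 1.** An array $V\in\mathbb R^J$ is *checkered* if its entries are nonzero and $\operatorname{sgn}V_{\mathbf i}=\prod_je_j(i_j)$ for some nonconstant maps $e_j:J_j\to\{-1,1\}$. A pair in $J_j$ is *split* if $e_j$ takes both values on it. A box is *balanced* if all its pairs are split. For a box $Q$, let
$$\Lambda_Q(V)=\sum_{\mathbf i\in Q}\operatorname{sgn}(V_{\mathbf i})\log|V_{\mathbf i}|.$$
A checkered array is *admissible* if
$$\max_{Q\text{ balanced}}|\Lambda_Q(V)|\le\nu,\qquad\Big|\sum_{Q\text{ balanced}}\Lambda_Q(V)\Big|\le\nu(\lambda k)^{m/2}.\tag{4}$$

The sign pattern of $V$ determines each $e_j$ up to sign, and hence determines the balanced boxes.

The estimator $\hat r(\mathbf t)$ is the first rational $\theta$, in a fixed enumeration, such that
$$\max_{\mathbf i\in J}|Z_{\mathbf i}-\theta-V_{\mathbf i}|<2Lh^\alpha\quad\text{for some admissible }V.\tag{5}$$
It is zero if there is no configuration or no such $\theta$. Condition (5) is open in $(Z,\theta)$, so the estimator is measurable.

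**Proposition 1.** *Let Assumption 3 hold, and condition on any design that has a configuration. For every $(r,\sigma)\in\Theta$, with probability at least $1-Ce^{-c\lambda}$,*
$$|\hat r(\mathbf t)-r(\mathbf t)|\le C\{h^\alpha+z^\beta(\lambda/k)^{m/\gamma}\}.$$
*Without Assumption 3, the same bound holds with $\gamma=2$.*

### 3.2. Pointwise and Uniform Rates

**Theorem 1.** *Let Assumptions 1–3 hold. Assumption 3 may be dropped if $\beta\ge\alpha$.*

*(i) For every $\eta>0$ there is $C_\eta$ such that, for all large $n$ and every $\mathbf t\in\mathcal T^m$, the estimator above can be tuned so that*
$$\sup_\Theta\mathbb P\big(|\hat r(\mathbf t)-r(\mathbf t)|>C_\eta\psi_n\big)\le\eta.$$

*(ii) There are an estimator $\hat r$ and a constant $C$ such that*
$$\sup_\Theta\mathbb P\Big(\sup_{\mathbf t\in\mathcal T^m}|\hat r(\mathbf t)-r(\mathbf t)|>\psi_n(\log n)^C\Big)\to0.$$

## 4. Lower Bounds

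The next bound holds for each field and each error law satisfying the assumptions, even when both laws are known.

**Theorem 2.** *Under the assumptions of Theorem 1, there is $c>0$ such that, for all large $n$ and every $\mathbf t\in\mathcal T^m$,*
$$\inf_{\tilde r}\sup_\Theta\mathbb P\big(|\tilde r-r(\mathbf t)|\ge c\psi_n\big)\ge\tfrac14.$$
*Moreover, there is a continuous symmetric $m$-linear kernel $\varphi$ on a separable Hilbert space, depending only on $m$, for which the bound holds for all functions $\tilde r$ of $(T_i,Y_i,\epsilon_i)_{i\le n}$. The supremum is then over all responses $Y_i=\mu(T_i)+\epsilon_i\varsigma(T_i)$, with $\mu,\varsigma$ continuous, that satisfy (2) for some $(r,\sigma)\in\Theta$.*

Thus $\psi_n$ is the pointwise minimax rate, and it is the uniform minimax rate up to logarithmic factors.

Call an estimator *linear* if it has the form $w_0+\sum_{\mathbf i\in I_n^m}w_{\mathbf i}Z_{\mathbf i}$, with weights depending only on the design. Stute's estimator and its nearest-neighbor variants are linear when their tuning depends only on the design.

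**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\mathbb E|\epsilon_1|^p<\infty$ for some $p>2$, and fix $\mathbf t\in\mathcal T^m$. Put*
$$\psi_n^{\rm lin}=\max\{a_n^\alpha,\ n^{-m\alpha/(2\alpha+mD)}\}.$$
*A linear estimator satisfies the conclusion of Theorem 1(i) with $\psi_n^{\rm lin}$ in place of $\psi_n$. Conversely, for all large $n$, every linear estimator satisfies*
$$\sup_{r:\,(r,1)\in\Theta}\mathbb P\big(|\tilde r-r(\mathbf t)|\ge c\psi_n^{\rm lin}\big)\ge c.$$

## 5. Applications

### 5.1. The Gap in the Sparse Case

In the sparse case, Theorems 1–3 give pointwise rates $n^{-e}$ with the following exponents.

| Procedure | Exponent $e$ |
|---|---|
| Bound (1) from [4], at best | $\dfrac{\alpha}{2\alpha+mD}$ |
| Best linear estimator | $\dfrac{m\alpha}{2\alpha+mD}$ |
| Minimax, $\beta<\alpha$ | $\dfrac\alpha D\cdot\dfrac{\beta\gamma+mD}{\alpha\gamma+mD}$ |
| Minimax, $\beta\ge\alpha$ or factorizing scale | $\dfrac\alpha D$ |

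The exponents increase strictly down the table. The last depends on neither $m$ nor the error law. When $\beta<\alpha$, Gaussian errors allow a faster rate than Rademacher errors.

### 5.2. Choice of the Sampling Region

Suppose that $n$ is given and that the region can be chosen. Shrinking the region creates near-replicates, but leaves larger holes in the design.

**Corollary 1.** *Let $H>0$ and $\beta<\alpha$, and put $\vartheta=m/\gamma+\beta/\kappa$. The rate (3) is smallest when*
$$A_n^d=n^{\vartheta(D-\kappa)/(\alpha-\beta+\vartheta D)},\qquad\text{and then}\qquad\psi_n=n^{-\alpha\vartheta/(\alpha-\beta+\vartheta D)}.$$
*This design is dense. Its rate is faster, by a power of $n$, than the minimax rate for independent covariates with the same $q$.*

### 5.3. Locally Stationary Gaussian Fields

Let $\mathcal H=L^2[0,1]$, and let $d_{\mathcal H}$ be the Euclidean distance between the first $q$ coefficients in an orthonormal basis. Let $\mathcal S$ be bounded. Suppose that these coefficients of $X_{s,A_n}$ equal $\mu_0(s/A_n)+G(s)$, where $\mu_0$ is Lipschitz and $G$ has i.i.d. stationary standard Gaussian components. Let their correlation $\mathsf c$ be nonnegative and compactly supported, with
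$$1-\mathsf c(w)\asymp(|w|\wedge1)^{2H},\qquad w\ne0.$$

Conditions (F1) and (F4) are immediate. The density of $(G(s),G(v))$ is at most $C(1-\mathsf c(s-v)^2)^{-q/2}$, which gives (F2).

For (F3), we use the conditioning argument of [13]. Fix $s_0\in\mathcal A$ and write $G(s)=\mathsf c(s-s_0)G(s_0)+G'(s)$, where $G'$ is independent of $G(s_0)$. For small $h$, the event in (F3) confines $G(s_0)$ to a ball of radius $C(h+\max_{\mathcal A}|G'|)$. Dudley's bound and Gaussian concentration give $\mathbb E\max_{\mathcal A}|G'|^q\le Ch^q$. Hence Assumption 1 holds whenever $H=0$ or $d/q<H\le1$.

## 6. Concluding Remarks

Under our assumptions, the rate of [4] can be improved to (3) and no further. In the sparse case, part of the gain is available to linear smoothers, because product errors are uncorrelated. The rest requires an estimator that uses the algebraic relations among the errors.

We have not determined the logarithmic factor in the uniform rate. The estimator uses the parameters of the model, and we make no claim about its computational cost. The errors are i.i.d., as in Theorem 2 of [4], so our upper bounds do not cover the mixing error fields allowed in its Theorem 1. The range $0<H\le d/q$ and smoothness above one are also left open.

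## 7. Mathematical Developments

### 7.1. Preliminaries

By (F1), $\mathbb P(T_1\in B(t,z))\asymp z^D$ for $t\in\mathcal T^+$ and $z\le1$. Consider a subset of $\mathcal T^+$ whose points are more than $z$ apart. The balls of radius $z/2$ around its points are disjoint. It therefore has at most $Cz^{-D}$ points, and at most $C(h/z)^D$ of them lie in any ball of radius $h\ge z$.

A maximal subset of this kind in a given set is called a *$z$-net*. The balls of radius $z$ around its points cover that set. The same facts hold in $\mathcal S^+$ with exponent $q$.

The definitions give
$$\delta_n\le n^{-1/D}\le a_n,\qquad n\delta_n^\kappa\le A_n^d,\qquad A_n^da_n^{D-\kappa}\ge1.\tag{6}$$
Assumption 2, together with $D-\kappa>d$ when $H>0$, gives $A_na_n\ge n^c$ and $h_n\le n^{-c}$.

Put $\Phi_z(w)=\min\{1,z^q(|w|\wedge1)^{-Hq}\}$. By (F1) and (F2), for $x\in\mathcal S^+$ and $z\le1$,
$$\mathbb P(X_s,X_v\in B(x,2z))\le Cz^q\Phi_z(s-v).\tag{7}$$
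Since $Hq>d$ whenever $H>0$, we also have
$$\int_{|w|\le R}\Phi_z(w)\,dw\le C\big(R^dz^q+z^\kappa\mathbf 1_{\{H>0\}}\big).\tag{8}$$

**Lemma 1.** *Let $t=(u,x)\in\mathcal T$.*

*(a) If $h\le a_n$, then $\mathbb P(T_i\in B(t,h)\text{ for some }i)\le C(h/a_n)^d$.*

*(b) If $z\le\delta_n\le h\le1$, then*
$$\mathbb P\Big(T_1\in B(t,h),\ \min_{i\ne1}\rho(T_1,T_i)\le z\Big)\le Ch^D(z/\delta_n)^\kappa.$$

**Proof.** (a) In the sparse case, a union bound gives $Cnh^D=C(h/a_n)^D$. In the dense case, cover $\{s:|s-A_nu|\le A_nh\}$ by $C(A_nh)^dh^{-\kappa}$ sets of diameter $h^{1/H}$. Condition on the sites and apply (F3) in each set. This gives $CA_n^dh^{D-\kappa}=C(h/a_n)^{D-\kappa}$. Both exponents exceed $d$.

(b) Cover $B(x,h)$ by $C(h/z)^q$ balls of radius $z$ centered in it. The density of $s_2$ is at most $CA_n^{-d}$. By (7), and by (8) with $R=A_nz$,
$$\mathbb P(T_1\in B(t,h),\ \rho(T_1,T_2)\le z)\le Ch^D(z^D+A_n^{-d}z^\kappa).$$
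Multiply by $n$, and use (6) and $\kappa\le D$. ∎

**Lemma 2.** *There is $c_0>0$ with the following property. Let $t\in\mathcal T$, $K\ge1$, $Ka_n\le h\le1$ and $z=K\delta_n$. With probability at least $1-Cn/(n'K)-o(1)$, a fixed set of $n'$ indices contains at least $c_0n'h^D$ disjoint pairs $\{i,i'\}$ such that $T_i,T_{i'}\in B(t,h)$ and $\rho(T_i,T_{i'})\le z$. The term $o(1)$ is uniform in $t,K,h,n'$.*

**Proof.** Write $t=(u,x)$. Let $I_i=\mathbf 1\{T_i\in B(t,h)\}$ and $p_h=\mathbb EI_i\asymp h^D$. Let $N$ be the sum of the $I_i$ over the given indices.

The sites are independent, so $\operatorname{Cov}(I_1,I_2)$ is the mean of the conditional covariance given $(S_1,S_2)$. Put $R=(A_na_n)^{1/2}$. Use (7) and (8) when $|s_1-s_2|\le R$, and (F4) otherwise. For every $p$, this yields
$$\frac{\operatorname{Var}N}{(n'p_h)^2}\le C\left\{\frac1{n'h^D}+\Big(\frac R{A_nh}\Big)^d+\frac{\mathbf 1_{\{H>0\}}}{A_n^dh^{D-\kappa}}\right\}+C_pn^2R^{-p}.$$
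By (6), and with $p$ large, the right side is at most $Cn/(n'K)+o(1)$. Chebyshev's inequality gives $N\ge n'p_h/2$ outside an event whose probability has a bound of the same form.

Next, partition $B(t,h)$ into cells of diameter at most $z$. In the sparse case, $C(h/z)^D=Cnh^DK^{-D}$ cells suffice.

In the dense case, divide the relevant ball of sites into $C(A_nh)^dz^{-\kappa}$ sets of diameter at most $(z/2)^{1/H}$. Divide $B(x,h)$ into $C(h/z)^q$ sets, each contained in a ball of radius $z/2$ centered in $\mathcal S^+$. By (F3), each product cell is occupied with probability at most $Cz^q$. The expected number of occupied cells is therefore at most
$$CA_n^dh^Dz^{-\kappa}=Cnh^DK^{-\kappa}.$$

In either case, at most $n'p_h/4$ cells are occupied, except with probability at most $Cn/(n'K)$. Pairing the points within cells leaves at most one unpaired point per occupied cell. We obtain at least $n'p_h/8$ pairs. ∎

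The next lemma is the comparison inequality behind the estimator.

**Lemma 3.** *Let $V,V'$ be checkered, with $V_{\mathbf i}-V'_{\mathbf i}\ge\Delta>0$ for all $\mathbf i$. Then they have the same sign pattern. If $E$ denotes either array, every box $Q$ satisfies*
$$\Lambda_Q(V)-\Lambda_Q(V')\ge\sum_{\mathbf i\in Q}\log\big(1+\Delta/|E_{\mathbf i}|\big).$$

**Proof.** Group the last $m-1$ coordinates. Then $\operatorname{sgn}V=e\otimes f$ and $\operatorname{sgn}V'=e'\otimes f'$, where all four sign vectors are nonconstant.

Wherever $V$ is negative, so is $V'$. Applying this on $\{e=1\}\times\{f=-1\}$, we find a sign $x$ with $e'=x$ on $\{e=1\}$ and $f'=-x$ on $\{f=-1\}$. Likewise, there is a sign $y$ with $e'=y$ on $\{e=-1\}$ and $f'=-y$ on $\{f=1\}$. Since $e'$ is nonconstant, $y=-x$. Thus $e'=xe$ and $f'=xf$, and the patterns agree.

A positive entry contributes $\log(V_{\mathbf i}/V'_{\mathbf i})$ to the difference. A negative entry contributes $\log(|V'_{\mathbf i}|/|V_{\mathbf i}|)$. Each contribution is at least $\log(1+\Delta/\min\{|V_{\mathbf i}|,|V'_{\mathbf i}|\})$. ∎

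### 7.2. Proof of Proposition 1

Let $E_{\mathbf i}=\sigma(T_{\mathbf i})\prod_j\epsilon_{i_j}$ for $\mathbf i\in J$. Put $\operatorname{sgn}0=1$. If some errors vanish, replace them in $E$ by a positive number below one, so small that each entry changes by less than $Lh^\alpha$. Then
$$\max_{\mathbf i\in J}|Z_{\mathbf i}-r(\mathbf t)-E_{\mathbf i}|<2Lh^\alpha.\tag{9}$$

**Step 1. Split pairs.** The errors take both signs with positive probability. Choose $M\ge1$ such that
$$\pi_0=\mathbb P(0\le\epsilon_1\le M)\,\mathbb P(-M\le\epsilon_1<0)>0.$$
By the binomial tail bound, with probability at least $1-me^{-ck}$, each $J_j$ contains at least $\pi_0k$ split pairs whose two errors lie in $[-M,M]$. In particular, $E$ is then checkered.

If $\gamma<2$, put $x=(\lambda/k)^{1/\gamma}\le1$. A given pair is split and contains an error of modulus at most $x$ with probability at least $cx^\gamma$. So, with probability at least $1-me^{-c\lambda}$, each $J_j$ contains such a pair. Some balanced box then has an entry with $|E_{\mathbf i}|\le Lx^m$.

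**Step 2. Admissibility of $E$.** Order each pair as $P=(i,i')$, and set
$$\xi_P=(\operatorname{sgn}\epsilon_i-\operatorname{sgn}\epsilon_{i'})/2.$$
These variables are independent. They are symmetric, because the two errors in a pair are exchangeable.

For $Q=P_1\times\dots\times P_m$, let $c_Q$ be the mixed difference of $\log\sigma(T_{\mathbf i})$ over $Q$, taken as first member minus second in each coordinate. If $\beta\le1$, differencing in one coordinate gives $|c_Q|\le2^{m-1}L^2z^\beta\le\nu$. If $\sigma$ factorizes, then $c_Q=0$ because $m\ge2$.

On a balanced box, the terms $\log|\epsilon_{i_j}|$ cancel, again because $m\ge2$. Therefore
$$\Lambda_Q(E)=c_Q\prod_j\xi_{P_j}.$$
This proves the first bound in (4). On any other box the product of the $\xi$'s vanishes, so
$$\sum_{Q\text{ balanced}}\Lambda_Q(E)=\sum_Qc_Q\prod_j\xi_{P_j}.$$
Given the $|\xi_P|$, this is a Rademacher polynomial of degree at most $m$, with $L^2$ norm at most $\nu k^{m/2}$. Apply Lemma A1(a) with $p=\lambda/e$, followed by Markov's inequality. The second bound in (4) fails with probability at most $e^{-\lambda/e}$.

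**Step 3. Comparison.** Work on the events of Steps 1 and 2. By (9), condition (5) holds for all $\theta$ near $r(\mathbf t)$. Hence $\hat r(\mathbf t)$ satisfies (5) with some admissible $V$. Put
$$\Delta=|\hat r(\mathbf t)-r(\mathbf t)|-4Lh^\alpha,$$
and suppose that $\Delta>0$. By (5) and (9), either $E-V\ge\Delta$ entrywise or $V-E\ge\Delta$ entrywise. Lemma 3 applies, and the two arrays have the same balanced boxes.

Sum the inequality of Lemma 3 over these boxes. By (4) and Step 1,
$$(\pi_0k)^m\log\big(1+\Delta/(LM^m)\big)\le2\nu(\lambda k)^{m/2}.$$
Since $\nu\le C$ and $\lambda\le k$, this gives $\Delta\le C\nu(\lambda/k)^{m/2}$.

If $\gamma<2$, use instead the single box found in Step 1. It gives $\log(1+\Delta/(Lx^m))\le2\nu$, so $\Delta\le C\nu(\lambda/k)^{m/\gamma}$. ∎

### 7.3. Proof of Theorem 1

If Assumption 3 is dropped, take $\gamma=2$. Since $h_n\ge\max(a_n,b_n)$, we have
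$$nh_n^D\ge1,\qquad\delta_n^\beta(nh_n^D)^{-m/\gamma}\le\psi_n.\tag{10}$$

(i) Choose $\lambda$ so that the failure probability in Proposition 1 is at most $\eta/2$. Take $m$ disjoint groups of $n'=\lfloor n/m\rfloor$ indices, and set
$$h=Kh_n,\qquad z=K\delta_n,\qquad k=\lceil c_0n'h^D\rceil.\tag{11}$$
For a large constant $K$, we have $k\ge\lambda nh_n^D$. Lemma 2 then supplies a configuration with probability at least $1-\eta/2$, for all large $n$. Proposition 1 and (10) complete the proof.

(ii) Put $\lambda=\lceil\log^2n\rceil$ and $K=\lambda^2$. Take disjoint groups $G_{j,l}$, for $j\le m$ and $l\le\lambda$, each with $n'=\lfloor n/(m\lambda)\rfloor$ indices. Define $h,z,k$ by (11). For large $n$, we have $k\ge\lambda nh_n^D$, and the failure probability in Lemma 2 is at most $1/2$.

Let $\mathcal N$ be an $h$-net of $\mathcal T$. It has at most $Cn$ points. Fix $t=(u,x)\in\mathcal N$ and $j\le m$. Choose $u^1,\dots,u^\lambda\in[0,1]^d$ within $3\lambda h$ of $u$, at mutual distances at least $3h$. Let $U_l$ be the event that $G_{j,l}$ fails to supply $k$ disjoint pairs, each of diameter at most $z$, in $B((u^l,x),h)$.

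Given the sites, the events $U_l$ depend on the field on finite sets that are at least $A_nh\ge n^c$ apart. By (F4),
$$\mathbb P\Big(\bigcap_lU_l\,\Big|\,S\Big)\le\prod_l\mathbb P(U_l\mid S)+\lambda C_pn^{C-cp}.$$
The factors in the product depend on disjoint groups of sites, so they are independent. Taking expectations, with $p$ large, gives
$$\mathbb P\Big(\bigcap_lU_l\Big)\le2^{-\lambda}+o(1/n).$$

A union bound now shows that, with probability tending to one, every $\mathbf t\in\mathcal N^m$ has a configuration with radius $4\lambda h$. Apply Proposition 1 at each of these points. The total failure probability is at most $Cn^me^{-c\lambda}=o(1)$. By (10), all the errors are at most $\psi_n(\log n)^C$.

Extend the estimator to $\mathcal T^m$ by using a nearest point of $\mathcal N^m$. This adds at most $Lh^\alpha$ to the error. ∎

### 7.4. Proof of Theorem 2

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. For $t=(u,x)$, put
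$$g_{t,h}(u',x')=\chi(|u'-u|/h)\,\chi(d_{\mathcal H}(x',x)/h).$$
This function equals one on $B(t,h/2)$, vanishes outside $B(t,h)$, and has Lipschitz constant at most $C/h$. Define
$$g=\sum_jg_{t_j,h},\qquad f(\mathbf v)=\tau h^\alpha\prod_jg(v_j),\qquad\mathcal B=\bigcup_jB(t_j,h).\tag{12}$$
Then $f(\mathbf t)\ge\tau h^\alpha$ and $|f|\le C\tau h^\alpha$, and $f$ vanishes outside $\mathcal B^m$. Its increments are at most $C\tau h^\alpha\min(1,\rho/h)\le C\tau\rho^\alpha$. So $\pm f$ satisfy the conditions on $r$ when the constant $\tau$ is small.

We compare $r=0$ with $r=f$, using the same prior on $\sigma$ in both cases. Let $Z^+$ be the right side of (2) evaluated at all $\mathbf i\in\{1,\dots,n\}^m$, including tuples with repeated indices. Steps 1–3 show that the two laws of $(T,\epsilon,Z^+)$ are within total variation distance $1/4$, for some $h\asymp h_n$. Step 4 passes to the responses.

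**Step 1. The case $h_n=a_n$.** Take $\sigma=1$ and $h=ca_n$, with $c$ small. By Lemma 1(a), $\mathcal B$ contains no design point with probability at least $3/4$. On that event the two arrays coincide. This argument needs neither Assumption 3 nor any relation between $a_n$ and $b_n$.

**Step 2. A prior on the scale when $b_n>a_n$.** In this case $\beta<\alpha\le1$. Take $h=b_n$, and let
$$\Delta_i=\delta_n\wedge\min_{i'\ne i}\rho(T_i,T_{i'}).$$
These variables are almost surely positive. Choose a deterministic $l_n$ such that $\min_i\Delta_i\ge2^{1-l_n}$ with probability at least $15/16$.

For $1\le l\le l_n$, let $\mathcal N_l$ be a $2^{-l-1}$-net of $\mathcal T^+$. Write $[\mathbf w]$ for the multiset of entries of $\mathbf w$, and set
$$\sigma(\mathbf v)=1+\tau_0\sum_{l=1}^{l_n}2^{-l\beta}\sum_{\mathbf w\in\mathcal N_l^m}\omega_{l,[\mathbf w]}\prod_jg_{w_j,2^{-l}}(v_j).\tag{13}$$
The coefficients $\omega$ are i.i.d., independent of $(T,\epsilon)$, with density $\cos^2(\pi x/2)$ on $[-1,1]$.

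At each level, at most $C$ terms are nonzero at any point, by Section 7.1. Hence $|\sigma-1|\le C\tau_0$. Since $0<\beta<1$, the increments of $\sigma$ are at most
$$C\tau_0\sum_l2^{-l\beta}\min(1,2^l\rho)\le C\tau_0\rho^\beta.$$
Fix $\tau_0$ so small that every realization satisfies the conditions of $\Theta$.

Condition on $(T,\epsilon)$, with $\min_i\Delta_i\ge2^{1-l_n}$. Consider a multiset $[\mathbf i]$ with $T_{\mathbf i}\in\mathcal B^m$. Let $l=l(\mathbf i)\le l_n$ satisfy
$$\tfrac14\min_j\Delta_{i_j}<2^{-l}\le\tfrac12\min_j\Delta_{i_j}.$$
Choose $w_j\in\mathcal N_l$ within $2^{-l-1}$ of $T_{i_j}$, making the same choice for equal indices. The function $g_{w_j,2^{-l}}$ equals one at $T_{i_j}$ and vanishes at every other design point. Thus $\omega_{l,[\mathbf w]}$ affects only $Z^+_{\mathbf i}$ and its permutations, and it does so with the factor $\tau_02^{-l\beta}\prod_j\epsilon_{i_j}$.

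Select one such coefficient for each multiset, and condition on all the remaining coefficients. The entries with $T_{\mathbf i}\notin\mathcal B^m$ are now fixed, and they agree under the two hypotheses. The other entries are independent across multisets, and their laws differ by the shifts $f(T_{\mathbf i})$.

The square root of the density of $\omega$ has a square-integrable derivative. A shift by $y$ therefore has squared Hellinger distance at most $\pi^2y^2/4$. Put
$$\zeta_i=(\delta_n/\Delta_i)^\beta\ge1,\qquad W=\sum_i\mathbf 1_{\mathcal B}(T_i)\,\zeta_i^2\epsilon_i^{-2}.$$
Use Lemma A2(b) and the bound $\max_j\zeta_{i_j}\le\prod_j\zeta_{i_j}$. The conditional total variation distance satisfies
$$\mathrm{TV}^2\le C\sum_{[\mathbf i]}\frac{f(T_{\mathbf i})^2\,2^{2l(\mathbf i)\beta}}{\prod_j\epsilon_{i_j}^2}\le C\tau^2h^{2\alpha}\delta_n^{-2\beta}W^m.\tag{14}$$
By convexity, this bound survives averaging over the remaining coefficients.

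**Step 3. The size of $W$.** Lemma 1(b) gives
$$\mathbb P(T_1\in\mathcal B,\ \zeta_1^2>y)\le Ch^Dy^{-\kappa/(2\beta)},\qquad y\ge1.$$
Since $\kappa\ge2>2\beta$, it follows that $\mathbb E[\mathbf 1_{\mathcal B}(T_1)\zeta_1^2]\le Ch^D$.

Assumption 3 implies $\mathbb E\min(1,x^2\epsilon_1^{-2})\le Cx^\gamma$ for all $x>0$. Using independence and $\zeta_1^\gamma\le\zeta_1^2$, we obtain
$$\mathbb P(W>y^2)\le n\,\mathbb E\big[\mathbf 1_{\mathcal B}(T_1)\min(1,\zeta_1^2\epsilon_1^{-2}y^{-2})\big]\le Cnh^Dy^{-\gamma}.$$
Hence $W\le C(nh^D)^{2/\gamma}$ with probability at least $15/16$. On this event, (14) and the definition of $b_n$ give $\mathrm{TV}\le C\tau$. For small $\tau$, the unconditional distance is at most $1/16+1/16+C\tau\le1/4$.

**Step 4. Observed responses.** Let $\mathcal Y=\ell^2\oplus(\ell^2)^{\otimes(m-1)}$, with elements $y=(y',y'')$. Define
$$\varphi(y_1,\dots,y_m)=\frac1{m!}\sum_\pi\big\langle y''_{\pi(1)},\,y'_{\pi(2)}\otimes\dots\otimes y'_{\pi(m)}\big\rangle,$$
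where $\pi$ runs over all permutations.

Let $v_i\in\mathbb R^N\subset\ell^2$ list the numbers $g(T_i)$ and $\epsilon_i$ and, in the case of Step 2, all the numbers $\epsilon_ig_{w,2^{-l}}(T_i)$. By (12) and (13), there is a symmetric $m$-linear form $F$ on $\mathbb R^N$ such that
$$Z^+_{\mathbf i}=F(v_{i_1},\dots,v_{i_m}).$$
It depends only on the hypothesis and on $\omega$, and it is bounded for fixed $n$.

Let $\mathcal K$ be the space of $m$-linear forms on $\mathbb R^N$ whose symmetrization is zero. Enlarge both priors by an independent standard Gaussian element $\Gamma$ of $\mathcal K$. For $R>0$, set
$$Y_i=\big(v_i,\ (F+R\Gamma)(v_i,\cdot,\dots,\cdot)\big).$$
These responses have the required form, since $v_i$ is affine in $\epsilon_i$. They satisfy (2), since $\varphi$ symmetrizes $\Gamma$ to zero.

Condition on $(T,\epsilon)$. For a form $F$, put $\mathcal LF=(F(v_i,\cdot,\dots,\cdot))_{i\le n}$. Let $\Pi$ be the orthogonal projection onto $(\mathcal{LK})^\perp$. We claim that, for symmetric $F$, the vector $\Pi\mathcal LF$ is determined by $Z^+$.

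By linearity, it suffices to treat an $F$ that vanishes on $U^m$, where $U=\operatorname{span}(v_1,\dots,v_n)$. Choose a basis adapted to $U\oplus U^\perp$. For basis vectors $e_1,\dots,e_m$, exactly $k$ of which lie in $U^\perp$, define
$$\Gamma_0(e_1,\dots,e_m)=F(e_1,\dots,e_m)\Big(1-\frac mk\mathbf 1\{e_1\in U^\perp\}\Big),$$
with value zero when $k=0$. Averaging over permutations gives zero, so $\Gamma_0\in\mathcal K$. Also, $\Gamma_0=F$ whenever the first argument lies in $U$. Hence $\mathcal LF=\mathcal L\Gamma_0$, which proves the claim.

The Gaussian vector $\mathcal L\Gamma$ is nondegenerate on $\mathcal{LK}$, and $\mathcal LF-\Pi\mathcal LF$ is a bounded element of that space. So, as $R\to\infty$, the total variation distance between the laws of
$$\mathcal LF+R\mathcal L\Gamma\qquad\text{and}\qquad\Pi\mathcal LF+R\mathcal L\Gamma$$
tends to zero under either hypothesis. The second vector is obtained from $Z^+$ by the same randomization under both hypotheses.

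By dominated convergence over $(T,\epsilon)$, we can therefore choose a deterministic $R=R_n$ such that the two laws of $(T,\epsilon,Y)$ are within distance $1/2$. The array $Z$ is a function of $Y$, and $f(\mathbf t)\ge c\psi_n$. Lemma A2(a) gives both assertions. ∎

### 7.5. Proof of Theorem 3

Put $h_0=n^{-m/(2\alpha+mD)}$, so that $h_0^{2\alpha}(nh_0^D)^m=1$.

For the upper bound, take $h=K\max(a_n,h_0)$ with $K$ large. By Lemma 2, with probability at least $1-\eta/2$ there are disjoint sets $J_j$, each consisting of at least $cnh^D$ indices with $T_i\in B(t_j,h)$. Average $Z_{\mathbf i}$ over $J_1\times\dots\times J_m$. The conditional bias is at most $Lh^\alpha$. The error products are orthonormal, so the conditional variance is at most $C(nh^D)^{-m}\le Ch^{2\alpha}$. Chebyshev's inequality gives the claim.

For the lower bound, Step 1 of Section 7.4 gives the term $a_n^\alpha$ with $\sigma=1$. For the other term, use (12) with $h=h_0$. With probability at least $1/2$, the set $\mathcal B$ contains at most $Cnh_0^D$ design points. In that case $\sum_{\mathbf i}f(T_{\mathbf i})^2\le C$.

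Condition on such a design. By symmetry of $Z$, we may assume that only increasing tuples have nonzero weights. The average of the mean squared errors under $r=f$ and $r=-f$ is at least
$$\Big(f(\mathbf t)-\sum_{\mathbf i}w_{\mathbf i}f(T_{\mathbf i})\Big)^2+\sum_{\mathbf i}w_{\mathbf i}^2\ \ge\ \frac{f(\mathbf t)^2}{1+\sum_{\mathbf i}f(T_{\mathbf i})^2}\ \ge\ ch_0^{2\alpha},$$
where the first inequality is Cauchy–Schwarz.

The estimation error is a multilinear polynomial of degree at most $m$ in the $\epsilon_i$. By Lemma A1(b), under one of the two signs its modulus exceeds $ch_0^\alpha$ with conditional probability at least $c$. Add the two probabilities and integrate over the design. ∎

### 7.6. Proof of Corollary 1

In the dense range, $a_n$ decreases with $A_n$ and $b_n$ increases. In the sparse range both are constant, and $b_n>a_n$ because $\beta<\alpha$. The minimum is therefore attained in the dense range, where $a_n=b_n$.

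In that range $\delta_n=a_n(na_n^D)^{-1/\kappa}$. The equation $a_n=b_n$ becomes $a_n^{\alpha-\beta}=(na_n^D)^{-\vartheta}$, which gives both formulas.

The sparse rate is given by the same expression with $\vartheta$ replaced by $m/\gamma+\beta/D$. This number is smaller than $\vartheta$, because $\kappa<D$. The exponent $\alpha\vartheta/(\alpha-\beta+\vartheta D)$ is strictly increasing in $\vartheta$, which proves the last assertion. ∎

## Appendix A

**Lemma A1.** *Let $P$ be a multilinear polynomial of degree at most $m$ in i.i.d. variables.*

*(a) For Rademacher variables and $p\ge2$, we have $\|P\|_p\le(p-1)^{m/2}\|P\|_2$* ([14], Theorem 9.21).

*(b) For variables with mean zero, variance one and a finite moment of order $p>2$, we have $\|P\|_p\le C\|P\|_2$, where $C$ depends only on $m$, $p$ and that moment* ([15], Section 3). *By Hölder's inequality, it follows that $\mathbb P(|P|\ge\|P\|_2/2)\ge c$.*

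**Lemma A2** ([16], Chapter 2).

*(a) Suppose that a real functional equals zero under one prior and is at least $2y$ under another. Suppose also that the two mixture laws of the data are within total variation distance $v$. Then every estimator has error at least $y$ with probability at least $(1-v)/2$, for some parameter.*

*(b) The squared total variation distance between product densities $\prod_ip_i$ and $\prod_ip_i'$ is at most $\sum_i\int(\sqrt{p_i}-\sqrt{p_i'})^2$.*

## References

1. Stute, W. Conditional U-statistics. *Ann. Probab.* **1991**, *19*, 812–825.
2. Hoeffding, W. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **1948**, *19*, 293–325.
3. Kurisu, D. Nonparametric regression for locally stationary random fields under stochastic sampling design. *Bernoulli* **2022**, *28*, 1250–1275.
4. Bouzebda, S.; Soukarieh, I. Non-parametric conditional U-processes for locally stationary functional random fields under stochastic sampling design. *Mathematics* **2023**, *11*, 16.
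5. Bouzebda, S. Limit theorems in the nonparametric conditional single-index U-processes for locally stationary functional random fields under stochastic sampling design. *Mathematics* **2024**, *12*, 1996.
6. Graham, B.S.; Niu, F.; Powell, J.L. Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.
7. Okuno, A.; Yano, K. Dependence of variance on covariate design in nonparametric link regression. arXiv:2012.13106.
8. Zhao, B.; Yang, Y. Minimax rates of convergence for nonparametric location-scale models. arXiv:2307.01399.
9. Kohler, M.; Krzyżak, A. Optimal global rates of convergence for interpolation problems with random design. *Statist. Probab. Lett.* **2013**, *83*, 1871–1879.
10. Jochmans, K. Two-way models for gravity. *Rev. Econ. Stat.* **2017**, *99*, 478–485.
11. Shen, Y.; Gao, C.; Witten, D.; Han, F. Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **2020**, *48*, 3589–3618.
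12. Bakhvalov, N.S. On the approximate calculation of multiple integrals. *J. Complexity* **2015**, *31*, 502–516 (Russian original, 1959).
13. Biermé, H.; Lacaux, C.; Xiao, Y. Hitting probabilities and the Hausdorff dimension of the inverse images of anisotropic Gaussian random fields. *Bull. Lond. Math. Soc.* **2009**, *41*, 253–273.
14. O'Donnell, R. *Analysis of Boolean Functions*; Cambridge University Press: New York, NY, USA, 2014.
15. Mossel, E.; O'Donnell, R.; Oleszkiewicz, K. Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.* **2010**, *171*, 295–341.
16. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009.
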